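# On a short proof of the summability theorems of Inexact Restoration for inexact function values that are bounded below

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin, Krejić, and Martínez analyzed an Inexact Restoration method for minimizing an inexactly evaluated function. Their main result is that the inaccuracies and the squared norms of the search directions are summable. We give a shorter proof, with explicit bounds, assuming that restoration can be carried out, that the directions satisfy their uniform descent condition, and that the computed function values are bounded below. The original proof uses the last assumption tacitly. We derive it from the original hypotheses when the approximations converge pointwise, and we show that it cannot simply be omitted. The new argument needs neither a positive lower bound for the penalty parameter nor an upper bound for the inaccuracy.

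*2020 Mathematics Subject Classification.* 65K05, 90C30.

*Key words and phrases.* Inexact Restoration, inexact evaluation, merit function, global convergence.

## 1. Introduction

This note concerns the problem

$$\text{Minimize } f(x) \text{ subject to } x\in\Omega, \tag{1}$$

in which $\Omega$ is a nonempty closed convex subset of $\mathbb R^n$ and the real-valued function $f$ is accessible only through approximations $f_N$. Typically $f$ is an expectation and $f_N$ is an average over a sample of size $N$. Large samples are expensive, so a method should be allowed to reduce $N$ as well as to increase it. One must then prove that this freedom does not prevent the evaluations from becoming accurate.

Inexact Restoration (IR) methods for constrained optimization [6, 9] alternate a phase that improves feasibility with a phase that improves the objective. A merit function with a penalty parameter $\theta_k$ balances the two. Krejić and Martínez [8] applied this scheme to inexact evaluation, with inaccuracy in the role of infeasibility. Birgin, Krejić, and Martínez [2] extended it to arbitrary precision and convex constraints. Their main result [2, Theorems 3.1 and 3.2] is that

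$$\sum_{k=0}^\infty h_k<\infty,\qquad \sum_{k=0}^\infty h_k^{\rm re}<\infty,\qquad \sum_{k=0}^\infty\|d_k\|^2<\infty, \tag{2}$$

where $h_k$ and $h_k^{\rm re}$ are the inaccuracies before and after restoration and $d_k$ is the search direction.

The proof in [2] first bounds $\theta_k$ away from zero. It then divides the merit function by $\theta_k$, which gives $h_k$ the nondecreasing weight $\rho_k=(1-\theta_k)/\theta_k$. Each change of weight produces an error, and the series of errors $\sum(\rho_{k+1}-\rho_k)h_k$ is controlled through the lower bound for $\theta_k$ and an upper bound for $h_k$. Complexity results followed in [3, 4], and a nonsmooth version in [7]. An upper bound for the inaccuracy is still assumed in [4], and the lower bound for $\theta_k$ is retained in [7]. For the related stochastic trust-region methods, that lower bound is proved in [1] and enforced by the acceptance test in [10].

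Our contribution is to remove both bounds, and the error series with them, from the proof of (2). Let $f_k$ be the computed function value at iteration $k$, and suppose that $f_k\ge f_{\rm low}$ for all $k$. We divide the merit function by $1-\theta_k$ instead of $\theta_k$ and consider

$$V_k=h_k+\frac{\theta_k}{1-\theta_k}\,(f_k-f_{\rm low})\ge 0 .$$

A reduction of $\theta_k$ can only lower this quantity, so no error arises. Every iteration decreases $V_k$ by at least a fixed multiple of $h_k$, and (2) follows by telescoping under the descent condition of [2].

Shifting the objective to make a penalty function monotone in its parameter is a known device in sequential quadratic programming; see, for example, Burke, Curtis, Wang, and Wang [5, Lemma 11]. We claim only its application to this algorithm. The closest IR argument that we know is due to Bellavia, Krejić, Morini, and Rebegoldi [1, Section 3.1], and is also used in [10]. It adds $\theta_k\Sigma$ to the merit function, with a constant $\Sigma\ge\sup_k(h_k-f_k)$. That construction could be adapted here too, but it obtains $\Sigma$ from an a priori bound on $h_k$, which $V_k$ does not require.

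One point about the hypotheses needs care. Assumption A2 of [2], as printed, bounds the function values from *above*, whereas both proofs in [2] use a bound from *below*. The later paper [4] assumes a lower bound explicitly, and so do we. We also prove that it follows from the hypotheses of [2] if the convergence $f_N\to f$, whose sense is left open there, is at least pointwise. With neither a lower bound nor any convergence of $f_N$, (2) can fail.

Section 2 recalls the algorithm and Section 3 contains the proof. Section 4 examines the assumptions and gives two examples. Section 5 closes the note.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, $\mathbb R_+=[0,\infty)$, and $\mathbb N_+=\{1,2,\dots\}$.

## 2. Inexact Restoration algorithm

A parameter $\delta\in\mathbb R_+$ determines an inaccuracy $h(\delta)\in\mathbb R_+$ and a minimal sample size $\bar N(\delta)\in\mathbb N_+$. In [2] the function $h$ is bounded, continuous, and zero only at the origin. Section 3 uses only its nonnegativity. For $\theta\in[0,1)$, the merit function is

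$$\Phi(x,\delta,N,\theta)=\theta f_N(x)+(1-\theta)h(\delta).$$

We restate Algorithm 2.1 of [2] with the abbreviations

$$f_k=f_{N_k}(x_k),\qquad f_k^{\rm re}=f_{N_{k+\frac12}}(x_k),\qquad h_k=h(\delta_k),\qquad h_k^{\rm re}=h(\delta_k^{\rm re}).$$

**Algorithm 2.1.** The data are $x_0\in\Omega$, $\delta_0\in\mathbb R_+$, $N_0\ge\bar N(\delta_0)$, $\theta_0,r\in(0,1)$, and $\alpha,\beta>0$. For $k=0,1,2,\dots$, perform the following steps.

**Step 1** (Restoration). Find $\delta_k^{\rm re}\in\mathbb R_+$ and a sample of size $N_{k+\frac12}\ge\bar N(\delta_k^{\rm re})$ for which

$$h_k^{\rm re}\le r h_k \tag{3}$$

and

$$f_k^{\rm re}\le f_k+\beta h_k. \tag{4}$$

**Step 2** (Penalty parameter). Keep $\theta_{k+1}=\theta_k$ if the inequality

$$\Phi(x_k,\delta_k^{\rm re},N_{k+\frac12},\theta)\le\Phi(x_k,\delta_k,N_k,\theta)-\frac{1-r}{2}(h_k-h_k^{\rm re}) \tag{5}$$

holds at $\theta=\theta_k$. If it does not, take

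$$\theta_{k+1}=\frac{(1+r)(h_k-h_k^{\rm re})}{2\,(f_k^{\rm re}-f_k+h_k-h_k^{\rm re})}. \tag{6}$$

**Step 3** (Optimization).

**Step 3.1.** Select a direction $d_k$ with $x_k+d_k\in\Omega$.

**Step 3.2.** Select trial values $\delta_{k+1}\in\mathbb R_+$ and $N_{k+1}\ge\bar N(\delta_{k+1})$. End the iteration with $t_k=1$ and $x_{k+1}=x_k+d_k$ if

$$f_{N_{k+1}}(x_k+d_k)\le f_k^{\rm re}-\alpha\|d_k\|^2 \tag{7}$$

and

$$\Phi(x_k+d_k,\delta_{k+1},N_{k+1},\theta_{k+1})\le\Phi(x_k,\delta_k,N_k,\theta_{k+1})-\frac{1-r}{2}(h_k-h_k^{\rm re}). \tag{8}$$

**Step 3.3.** Otherwise return to the restored sample, with $\delta_{k+1}=\delta_k^{\rm re}$ and $N_{k+1}=N_{k+\frac12}$. Take $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,10^{-1},10^{-2},\dots\}$ that satisfies

$$f_{N_{k+\frac12}}(x_k+td_k)\le f_k^{\rm re}-\alpha t\|d_k\|^2. \tag{9}$$

Since $\Omega$ is convex, all iterates belong to $\Omega$.

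## 3. Convergence theory

Assumptions A1–A4 below are those of [2], and Assumption B is the lower bound discussed in the introduction. The two theorems use only A1, A4, and B.

**Assumption A1.** *Step 1 can be completed in finite time at every iteration.*

**Assumption A2.** *The gradients $\nabla f_{N_{k+\frac12}}$ have a common Lipschitz constant $c_L>0$ on $\Omega$. Moreover, $f_{N_k}\le c$ on $\Omega$ for some $c>0$ independent of $k$.*

**Assumption A3.** *The sequence $\{x_k\}$ is bounded.*

**Assumption A4.** *For some $\tau>0$, inequality (9) holds for every $k$ and every $t\in[0,\tau]$.*

**Assumption B.** *For some $f_{\rm low}\in\mathbb R$, we have $f_k\ge f_{\rm low}$ for every $k$.*

Under A4, the backtracking at Step 3.3 stops no later than the first trial value that does not exceed $\tau$. Hence, whichever step ends the iteration,

$$t_k\ge t_*:=\min\{1,\tau/10\}. \tag{10}$$

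The first lemma verifies A4 for the directions of [2, Lemmas 3.1 and 3.2], by the same standard estimate as there. It is needed only for Corollary 3.1.

**Lemma 3.1.** *Suppose that A2 holds, and write $g_k=\nabla f_{N_{k+\frac12}}(x_k)$. Then A4 holds in each of the following cases, where all constants are positive and independent of $k$.*

(a) *$\Omega=\mathbb R^n$, $\alpha\le c_{\rm angle}/(2c_{\rm big})$, and*
$$g_k^Td_k\le-c_{\rm angle}\|g_k\|\|d_k\|,\qquad c_{\rm small}\|g_k\|\le\|d_k\|\le c_{\rm big}\|g_k\|.$$

(b) *$\alpha\le 1/(2\sigma_{\max})$ and $d_k=P_\Omega(x_k-\sigma_kg_k)-x_k$, with $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$.*

*Proof.* In both cases $g_k^Td_k\le-2\alpha\|d_k\|^2$. In (a) this follows from $\|g_k\|\ge\|d_k\|/c_{\rm big}$, and in (b) from the projection inequality $(\sigma_kg_k+d_k)^Td_k\le0$. By the Lipschitz condition, for $t\in[0,1]$,

$$f_{N_{k+\frac12}}(x_k+td_k)\le f_k^{\rm re}-(2\alpha-c_Lt/2)\,t\|d_k\|^2 .$$

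So we may take $\tau=\min\{1,2\alpha/c_L\}$. □

The proof of (2) starts here. The next lemma records what the tests in Steps 2 and 3 enforce. Put $\gamma=(1-r)^2/2$.

**Lemma 3.2.** *Step 2 is well defined. Every completed iteration satisfies $0\le\theta_{k+1}\le\theta_k<1$ and*

$$\theta_{k+1}(f_{k+1}-f_k)+(1-\theta_{k+1})(h_{k+1}-h_k)\le-\gamma h_k. \tag{11}$$

*Proof.* Assume inductively that $\theta_k\in[0,1)$, and let

$$a=\tfrac{1+r}{2}(h_k-h_k^{\rm re})\ge0,\qquad b=f_k^{\rm re}-f_k+h_k-h_k^{\rm re}.$$

Then (5) reads $\theta b\le a$ and (6) reads $\theta_{k+1}=a/b$. If the test fails, then $\theta_kb>a\ge0$, so $b>0$ and $0\le a/b<\theta_k$. In either case, $0\le\theta_{k+1}\le\theta_k$ and (5) holds at $\theta=\theta_{k+1}$.

The left side of (11) is at most $-\frac{1-r}{2}(h_k-h_k^{\rm re})$. If the iteration ends at Step 3.2, this is (8). If it ends at Step 3.3, this follows from (5), because $h_{k+1}=h_k^{\rm re}$ and $f_{k+1}\le f_k^{\rm re}$. Finally, $h_k-h_k^{\rm re}\ge(1-r)h_k$ by (3). □

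*Remark.* Allowing $\theta=0$ in the definition of $\Phi$ does not alter the method of [2]. If $a=0$, then $h_k=0$ by (3) and $b\le0$ by (4), so the test is passed. Thus (6) never returns zero, although we do not need this fact.

We now show that the inaccuracies are summable. Let $\lambda_k=\theta_k/(1-\theta_k)$ and

$$V_k=h_k+\lambda_k(f_k-f_{\rm low}).$$

**Theorem 3.1.** *Under A1, A4, and B, Algorithm 2.1 is well defined, and*

$$\sum_{k=0}^\infty h_k\le\frac{V_0}{\gamma},\qquad \sum_{k=0}^\infty h_k^{\rm re}\le\frac{rV_0}{\gamma}.$$

*This remains true if requirement (4) is deleted from Step 1.*

*Proof.* Every iteration can be completed, by A1, Lemma 3.2, and (10). By Lemma 3.2, $0\le\lambda_{k+1}\le\lambda_k$. Dividing (11) by $1-\theta_{k+1}\in(0,1]$ and then using $f_k\ge f_{\rm low}$, we get

$$V_{k+1}\le h_k+\lambda_{k+1}(f_k-f_{\rm low})-\gamma h_k\le V_k-\gamma h_k .$$

Since every $V_k$ is nonnegative, summation gives the first bound, and (3) gives the second. Requirement (4) was used neither here nor in the proof of Lemma 3.2. □

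The statement about the directions follows by one more summation, as in [2].

**Theorem 3.2.** *Under A1, A4, and B, the directions of Algorithm 2.1 satisfy*

$$\sum_{k=0}^\infty\|d_k\|^2\le\frac{f_0-f_{\rm low}+\beta V_0/\gamma}{\alpha t_*}.$$

*Proof.* By (7) or (9), together with (10) and (4),

$$\alpha t_*\|d_k\|^2\le f_k^{\rm re}-f_{k+1}\le f_k-f_{k+1}+\beta h_k.$$

Sum over $k$ and apply B and Theorem 3.1. □

This proves (2). The optimality statements [2, Corollaries 3.1 and 3.2] are immediate consequences.

**Corollary 3.1.** *Suppose that A1, A2, and B hold. In case* (a) *of Lemma 3.1, $g_k\to0$. In case* (b), *$P_\Omega(x_k-\sigma_kg_k)-x_k\to0$.*

*Proof.* Lemma 3.1 and Theorem 3.2 give $d_k\to0$. This is the assertion in case (b). In case (a), use $\|g_k\|\le\|d_k\|/c_{\rm small}$. □

## 4. Discussion of the assumptions and examples

Assumption B asks for no more than the proofs in [2] use. There, the proof of Theorem 3.1 ends by treating $f_k+\rho_kh_k$ as bounded below, on the grounds that $\{x_k\}$ and $\{\rho_k\}$ are bounded. Since $\{\rho_kh_k\}$ is bounded in that setting, this amounts to B.

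Clearly B holds if the bound in A2 is read as $|f_{N_k}|\le c$. The following lemma derives B with A2 read as printed. It supplies a step that the original proof also requires.

**Lemma 4.1.** *Suppose that A2 and A3 hold, that $h$ is bounded, and that the sequence $\{f_{N_{k+\frac12}}(x)\}_k$ is bounded for each $x\in\Omega$. Then B holds.*

*Proof.* The functions $\varphi_k(x)=f_{N_{k+\frac12}}(x)+\frac{c_L}{2}\|x\|^2$ have monotone gradients on $\Omega$, so they are convex there. Take a simplex $S\subseteq\Omega$ with the same affine hull as $\Omega$, and let $z$ be its barycenter. Choose $M$ such that $|\varphi_k|\le M$ at $z$ and at the vertices of $S$, for all $k$. By convexity, $\varphi_k\le M$ on $S$.

By A3, there is $s>0$ such that $y_k=z-s(x_k-z)\in S$ for all $k$. Since $(1+s)z=sx_k+y_k$,

$$-(1+s)M\le(1+s)\varphi_k(z)\le s\varphi_k(x_k)+\varphi_k(y_k)\le s\varphi_k(x_k)+M.$$

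Thus $\{\varphi_k(x_k)\}$ is bounded below. By (4), $f_k\ge\varphi_k(x_k)-\frac{c_L}{2}\|x_k\|^2-\beta h_k$, so $\{f_k\}$ is bounded below too. □

**Corollary 4.1.** *Suppose that A1–A4 hold, that $h$ is bounded, and that $f_N\to f$ pointwise on $\Omega$. Then (2) holds.*

*Proof.* For each $x\in\Omega$, the convergent sequence $\{f_N(x)\}_N$ is bounded. Lemma 4.1 gives B, and Theorems 3.1 and 3.2 apply. □

In both examples below, $h(\delta)=\min\{\delta,1\}$, $\bar N\equiv1$, $r=\theta_0=\alpha=\frac12$, and $\beta=1$.

**Example 1** (A1–A4 alone do not imply (2)). Let $\Omega=[-1,1]$ and $f_N(x)=x^2-N$. Take

$$x_k=(-1)^k,\quad d_k=-2x_k,\quad \delta_k=1,\quad \delta_k^{\rm re}=\tfrac12,\quad N_k=3k+1,\quad N_{k+\frac12}=3k+2 .$$

Then $f_k=-3k$ and $f_k^{\rm re}=-3k-1$, so (3), (4), and (7) hold. At $\theta=\frac12$, tests (5) and (8) each require a merit decrease of $\frac18$, and the actual decreases are $\frac34$ and $\frac32$. This is therefore a run of Algorithm 2.1 with $\theta_k\equiv\frac12$.

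Assumptions A1–A4 hold with $c_L=2$, $c=1$, and $\tau=\frac12$. Nevertheless $h_k=1$, $h_k^{\rm re}=\frac12$, and $|d_k|=2$ for all $k$. Here $f_N$ has no finite limit, so the example concerns the printed list of assumptions and not the situation intended in [2].

**Example 2** (the role of (4)). Delete (4) from Step 1. Let $\Omega=[0,1]$, with $f_N(x)=x$ for odd $N$ and $f_N(x)=1-x$ for even $N$. Take $x_k=0$ for even $k$, $x_k=1$ for odd $k$, and

$$d_k=x_{k+1}-x_k,\quad \delta_k=2^{-k},\quad \delta_k^{\rm re}=2^{-k-1},\quad N_k=k+1,\quad N_{k+\frac12}=k+2 .$$

Then $f_k=0$ and $f_k^{\rm re}=1$. Conditions (3) and (7) hold, and (8) follows from (5) at $\theta_{k+1}$. Assumption B holds, and so does A4 with $\tau=1$.

In the notation of Lemma 3.2, $b>1$ and $\theta_{k+1}\le a/b\le2^{-k}$. So Theorem 3.1 covers runs of the relaxed algorithm in which $\theta_k\to0$, where the argument of [2] does not apply. Since $|d_k|=1$ for all $k$, requirement (4) cannot be dropped from Theorem 3.2.

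## 5. Concluding remarks

When the computed function values are bounded below, all that the analysis of Algorithm 2.1 needs from the penalty parameter is that it stays in $[0,1)$, never increases, and makes (5) hold. The resulting bound on $\sum h_k$ depends only on $r$, $\theta_0$, $h_0$, and $f_0-f_{\rm low}$. The feasibility constant in [4, Theorem 3.1] depends also on $\beta$ and on an upper bound for $h$.

The proof also separates the two requirements of the restoration phase. Condition (3) and the merit tests drive the inaccuracy to zero. Condition (4), which the implementation in [2, Section 4.1] monitors but cannot enforce, is needed only for optimality.
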